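# Polynomial-time posterior sampling for star-shaped inclusions in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of sampling the posterior distribution of a planar star-shaped inclusion from interior data observed in white noise of size $n^{-1/2}$. Because the coefficient jumps, the log-likelihood fluctuates like Brownian motion when the boundary moves, and methods based on local log-concavity do not apply. We show that the preconditioned Crank–Nicolson (pCN) algorithm almost surely has no spectral gap. We then prove that it nevertheless mixes in polynomial time.

The setting is one inclusion with known centre, known coefficient values and a sufficiently smooth boundary, under a rescaled Whittle–Matérn prior. With a polynomially small step size and a penalty outside a known annulus, pCN is within $\exp(-n^c)$ of the unpenalized posterior in total variation after $n^C$ steps. The smooth starting curve only needs a misfit below a constant independent of $n$, and such a curve is found with $O(\log n)$ likelihood evaluations. The results apply to quantitative photoacoustic tomography with a known smooth diffusion coefficient and illumination. In optically thin media, the chain can be started from a prior draw.

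## 1. Introduction

Many imaging problems ask for the region in which a material coefficient differs from its background value. A common Bayesian model describes this region as a star-shaped set whose log-radius is a Gaussian process. For directly observed images, contraction rates for boundary posteriors are given in [2, 3]. For nonlinear inverse problems, Afkham, Knudsen, Rasmussen and Tarvainen [1] proved that the posterior mean converges to the true coefficient at an explicit rate. Their main example is quantitative photoacoustic tomography (QPAT).

The posterior mean is an infinite-dimensional integral, which [1] computes with the pCN algorithm [4]. The consistency theorem describes the computed image only once this Markov chain has mixed. We ask whether mixing takes a number of steps that is polynomial in the inverse noise level.

The spectral gap theorem for pCN in [5] is uniform in the dimension, but it does not give polynomial dependence on the noise level; see [6, Section 1.2.1]. In fact, pCN can need exponential time for unimodal posteriors [7]. Nickl and Wang [6] obtained polynomial bounds for a Langevin algorithm by showing that the posterior is log-concave in a shrinking neighbourhood of the truth and starting the chain there. This approach was extended in [8], and polynomial-time initializers are constructed in [9]. The bounds of [10] allow a discontinuous likelihood but require an asymptotically Gaussian posterior. For QPAT, [11] avoids Markov chains by placing a Gaussian prior on the absorbed energy. That prior does not model inclusions.

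Inclusions fall outside these results. Moving a boundary by a distance $s$ changes the data by about $s^{1/2}$ in $L^2$, and successive displacements uncover independent noise. The log-likelihood therefore has Brownian increments, as in change-point problems [12], and there is no Hessian to bound. The sampler moves an elastic curve through a rough random potential, and the danger is that the curve becomes pinned.

We prove the following for one planar inclusion, under Conditions 1 and 2 below.

- With a polynomially small step size and a penalty outside a known annulus, pCN samples the posterior in polynomially many steps. It can be started at any smooth curve with misfit below a fixed constant, perturbed by a prior draw. From a warm start, no penalty is needed (Theorem 3.1).
- A suitable starting curve can always be found. Hence the posterior mean is computable with polynomially many likelihood evaluations (Corollary 3.3).
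- For every noise level and step size, pCN almost surely has no spectral gap (Theorem 3.4). Thus the conclusion of [5] fails for this model.
- QPAT satisfies the conditions at every absorption level. Under an explicit bound on the optical thickness, the penalized chain can be started from the prior (Theorem 5.1).

To our knowledge, this is the first polynomial bound in the small noise limit for sampling a nonparametric interface posterior in a nonlinear inverse problem.

The proof divides the circle into arcs that each carry an energy of order $\log n$. The main step shows that, outside a negligible set, a curve is either close to the truth on every arc or admits a local deformation that increases the posterior density by a large power of $n$. Near the truth, we connect two curves by exchanging them one arc at a time.

Three general ideas are borrowed. Moves whose gain exceeds their number were used for variable selection in [13]. The exchange is a canonical path argument of cut-width type [14, 15]. Weak Poincaré inequalities for Markov chains are developed in [16].

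Section 2 describes the model and the algorithm. Section 3 states the results and reduces the mixing bound to a weak Poincaré inequality, which is proved in Section 4. Section 5 treats QPAT, and Section 6 concludes.

Constants $c,C>0$ may depend on the model and the truth, but not on $n$. Except in Theorem 3.4, $n$ is sufficiently large. We call an event *likely* if its probability is at least $1-Cn^{-2}$. Finitely many such events occur, and we work on their intersection.

## 2. The Bayesian approach to inclusion detection

Let $D\subset\mathbb R^2$ be a bounded smooth domain containing the origin, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\Theta$ be the closure of $C^\infty(\mathbb T)$ in the Hölder space $C^{5/4}(\mathbb T)$. For known $\kappa_0,\kappa>0$, set
$$
A(\theta)=\{se^{\theta(\vartheta)}(\cos\vartheta,\sin\vartheta):0\le s\le1,\ \vartheta\in\mathbb T\}\cap D,\qquad \gamma_A=\kappa_0+\kappa\mathbf 1_A .
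$$
We consider interior data $H_A=\gamma_Au_A$, where the field $u_A$ depends on the whole inclusion.

**Condition 1 (forward map).** For all measurable $A,A'\subset D$:

(a) $u_A\ge c$ and $\|u_A\|_{H^{5/4}(D)}\le C$;

(b) $\|u_A-u_{A'}\|_{L^2}\le C|A\triangle A'|$ and $\|u_A-u_{A'}\|_{H^{5/4}}\le C|A\triangle A'|^{7/8}$;

(c) $|A\triangle A'|\le C\|H_A-H_{A'}\|_{L^2}^2$.

We often use the embedding $H^{5/4}(D)\subset L^\infty(D)$.

**Condition 2 (prior and truth).** Let $\delta>2$, $\tau>0$ and $\rho=n^{1/(\delta+1)}$. The prior on $\Theta$ is
$$
\Pi=N\big(0,\rho^{-1}(\tau^2-\partial^2)^{-\delta}\big).
$$
The truth satisfies $(\tau^2-\partial^2)^{\delta/2}\theta_0\in L^\infty(\mathbb T)$. There are known numbers $\theta_-<\min\theta_0$ and $\theta_+>\max\theta_0$ such that the disc of radius $e^{\theta_+}$ about the origin lies in $D$.

The prior has the scaling and the range of smoothness used in [1, Theorem 4.2]. Our assumption on $\theta_0$ has $L^\infty$ where [1] has $L^2$. We write $\mathcal H$ for the Cameron–Martin space of $\Pi$. By Fernique's theorem, whenever $\rho M^2$ is large,
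$$
\Pi(\|\theta\|_\Theta>M)\le e^{-c\rho M^2}.\tag{2.1}
$$

### 2.1. Observation model

Write $A_0=A(\theta_0)$, and let $\gamma_0,u_0,H_0$ be the corresponding functions. We observe
$$
Y=H_0+n^{-1/2}\xi,
$$
where $\xi$ is white noise on $L^2(D)$. Define
$$
J(A)=\tfrac12\|H_A-H_0\|_{L^2}^2,\qquad W(\theta)=\xi(H_{A(\theta)}-H_0).
$$
Up to an additive constant, the negative log-likelihood is $U_0(\theta)=nJ(A(\theta))-\sqrt n\,W(\theta)$. The posterior is
$$
\pi_0=\Pi(\cdot\mid Y)=Z_0^{-1}e^{-U_0}\Pi .
$$

For $E\subset D$, let $X(E)$ be the functional $f\mapsto\xi(\mathbf 1_Ef)$ on $H^{5/4}(D)$. Point evaluations on this space are uniformly bounded, so an orthonormal basis $(f_k)$ satisfies $\sum_kf_k(x)^2\le C$. Thus $X(E)$ is a Gaussian element of the dual space, and
$$
\mathbb E\|X(E)-X(E')\|^2\le C|E\triangle E'|.\tag{2.2}
$$
With $A=A(\theta)$ and $A'=A(\theta')$, we have $|A\triangle A'|\le C\|\theta-\theta'\|_{L^1}$ and
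$$
W(\theta')-W(\theta)=\kappa\langle X(A')-X(A),u_A\rangle+\langle\kappa_0X(D)+\kappa X(A'),u_{A'}-u_A\rangle.\tag{2.3}
$$
The next lemma is proved in Appendix A.

**Lemma 2.1.** *The processes $X(A(\theta))$ and $W(\theta)$ have continuous versions on $\Theta$. On a likely event, for all $M\ge1$ and $\|\theta\|_\Theta\le M$,*
$$
\|X(D)\|+\|X(A(\theta))\|+|W(\theta)|\le C\big(M^{2/5}+\sqrt{\log n}\big).\tag{2.4}
$$
*On the same event, if $\|\theta\|_\Theta,\|\theta'\|_\Theta\le3n^{3/4}$ and $\|\theta-\theta'\|_\infty\le2n^{-9}$, then*
$$
|W(\theta)-W(\theta')|\le Cn^{-3/5}.\tag{2.5}
$$

### 2.2. Markov chain Monte Carlo

The pCN algorithm with step size $b\in(0,1]$ proposes
$$
\theta'=\sqrt{1-b^2}\,\theta+b\zeta,\qquad\zeta\sim\Pi.\tag{2.6}
$$
The *plain chain* accepts with probability $\min(1,e^{U_0(\theta)-U_0(\theta')})$.

The data exert almost no force on a curve that has left $D$ or collapsed to the origin. We therefore also use
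$$
B(\theta)=\int_{\mathbb T}\operatorname{dist}\big(\theta(\vartheta),[\theta_-,\theta_+]\big)\,d\vartheta,\qquad \mathcal J(\theta)=J(A(\theta))+B(\theta),\qquad U=n\mathcal J-\sqrt n\,W .
$$
The *penalized chain* is pCN with $U$ in place of $U_0$. It is reversible with respect to $\pi=Z^{-1}e^{-U}\Pi$. We denote its kernel by $P$ and its Dirichlet form by $\mathcal E(f)=\langle f,(I-P)f\rangle_{L^2(\pi)}$.

A step of either chain requires one prior draw and one likelihood evaluation. Cost means the number of steps.

## 3. Mixing in polynomial time

We call $J_*\in(0,\infty)$ a *basin level* if there is $c>0$ such that
$$
J(A\triangle E)\le J(A)-c|E|\qquad\text{whenever }J(A)\le J_*\text{ and }E\subset A\triangle A_0.\tag{3.1}
$$
Below this level, correcting a wrongly labelled region lowers the noiseless misfit. The definition does not involve $n$, and Lemma 3.5 shows that a basin level always exists.

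**Theorem 3.1.** *Suppose Conditions 1 and 2 hold. Let $J_*$ be a basin level, and let $b=n^{-q}$ for a fixed $q\ge10$. There are $C,c>0$ such that, for large $n$ and with probability at least $1-1/n$ over $Y$,*
$$
\big\|\operatorname{Law}(\theta^{(k)}\mid Y)-\Pi(\cdot\mid Y)\big\|_{\rm TV}\le\exp\big(-cn^{1/(\delta+1)}\big)\qquad\text{for all }k\ge n^C
$$
*in each of the following cases.*

*(i) $(\theta^{(k)})$ is the penalized chain and $\theta^{(0)}=\theta_*+\zeta$ with $\zeta\sim\Pi$. Here $\theta_*$ may depend on $Y$, and it satisfies $\mathcal J(\theta_*)\le J_*/3$ and $\|\theta_*\|_{H^\delta}\le\log n$.*

*(ii) $(\theta^{(k)})$ is the plain chain, and the law of $\theta^{(0)}$ has density at most $\exp(n^{2/3})$ with respect to $\Pi(\cdot\mid Y)$.*

The theorem rests on the following inequality, proved in Section 4.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, on a likely event, every bounded measurable $f$ satisfies*
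$$
\operatorname{Var}_\pi f\le n^C\mathcal E(f)+e^{-0.9J_*n}\|f\|_\infty^2 .
$$

*Proof of Theorem 3.1.* We first recall that $P$ is a positive operator; compare [17]. The proposal kernel $P_b$ is the square of a self-adjoint kernel of the same form, so it is positive on $L^2(\Pi)$. With $f_s=f\mathbf 1\{e^{-U}>s\}$, discarding the rejections gives
$$
\langle f,Pf\rangle_{L^2(\pi)}\ge Z^{-1}\int_0^\infty\langle f_s,P_bf_s\rangle_{L^2(\Pi)}\,ds\ge0 .
$$
Hence $P^2\le P$, and so $\operatorname{Var}_\pi(Pf)\le\operatorname{Var}_\pi f-\mathcal E(f)$.

Suppose that $\operatorname{Var}_\pi f\le N\mathcal E(f)+\varepsilon\|f\|_\infty^2$ for all $f$, with $N\ge1$, and that the initial density $f_0$ is at most $M$. The numbers $v_k=\operatorname{Var}_\pi(P^kf_0)$ satisfy $v_{k+1}\le v_k-(v_k-\varepsilon M^2)/N$. Therefore
$$
\|\operatorname{Law}(\theta^{(k)}\mid Y)-\pi\|_{\rm TV}\le v_k^{1/2}\le M\big(e^{-k/(2N)}+\varepsilon^{1/2}\big).\tag{3.2}
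$$

(i) We have $\|\theta_*\|_{\mathcal H}^2\le C\rho\log^2n$ and $\rho\le n^{1/3}$. For a fixed $\varepsilon_0>0$, the event
$$
\|\zeta\|_\Theta\le\varepsilon_0,\qquad|\langle\theta_*,\zeta\rangle_{\mathcal H}|\le\sqrt n
$$
thus has probability at least $1-e^{-c\rho}$. Conditionally on it, the Cameron–Martin formula shows that $\theta^{(0)}$ has density at most $e^{o(n)}$ with respect to $\Pi$.

For small $\varepsilon_0$, Lemma 3.5 gives $\mathcal J(\theta^{(0)})\le0.35J_*$ on this event. By (2.4) and Lemma 3.6, the density with respect to $\pi$ is then at most $M=e^{0.4J_*n}$. Apply (3.2) and Proposition 3.2, and replace $\pi$ by $\pi_0$ using Lemma 3.6.

(ii) Let $\eta_n=e^{-cn^{7/10}}$ be the bound in Lemma 3.6. On $\{B=0\}$, the measures $\pi$ and $\pi_0$ are proportional, with a factor in $[1/2,2]$. The acceptance probabilities agree for moves within this set. If $\mathcal E_0$ is the Dirichlet form of the plain chain, it follows that
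$$
\operatorname{Var}_{\pi_0}f\le2\operatorname{Var}_\pi f+4\eta_n\|f\|_\infty^2,\qquad\mathcal E(f)\le2\mathcal E_0(f)+4\eta_n\|f\|_\infty^2 .
$$
The argument for (3.2) now applies to the plain chain with $N=n^C$, $\varepsilon=n^C\eta_n$ and $M=\exp(n^{2/3})$. ∎

To initialize the chain, fix a sequence $(\theta^i)$ of trigonometric polynomials that is dense in $L^1(\mathbb T)$ and satisfies $\|\theta^i\|_{H^\delta}\le i$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $\theta_*$ minimize $U$ over $\{\theta^i:i\le\log n\}$. Then part (i) applies. Let $\hat\gamma$ be the average of $\gamma_{A(\theta^{(k)})}$ over $n$ independent runs with $k=\lceil n^C\rceil$. With probability at least $1-1/n$,*
$$
\mathbb E\big(\|\hat\gamma-E[\gamma\mid Y]\|_{L^2}^2\,\big|\,Y\big)\le C/n .
$$

*Proof.* By Lemma 3.5, some fixed $\theta^i$ has $\mathcal J(\theta^i)\le J_*/4$. By (2.4), $U/n=\mathcal J+o(1)$ uniformly on the list. Hence $\mathcal J(\theta_*)\le J_*/3$. Since $\gamma_A$ is uniformly bounded, $\hat\gamma$ has variance at most $C/n$, and its bias is at most $C$ times the total variation error. ∎

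The remainder term in Proposition 3.2 cannot be removed, whatever constant replaces $n^C$. This is the content of the next theorem, proved in Appendix B.

**Theorem 3.4.** *Suppose Conditions 1 and 2 hold. For every $n\ge1$ and $b\in(0,1]$, almost surely, both the plain and the penalized chain have $L^2$ spectral gap zero.*

### 3.1. The noiseless misfit

**Lemma 3.5.** *A basin level exists, and $|\mathcal J(\theta)-\mathcal J(\theta')|\le C\|\theta-\theta'\|_{L^1}$. For each basin level $J_*$ there is $c_0>0$ such that*
$$
\mathcal J(\theta')\le\mathcal J(\theta)-c_0\|\theta-\theta'\|_{L^1}
$$
*whenever $\mathcal J(\theta)\le J_*$ and $\theta'$ lies pointwise between $\theta_0$ and $\theta$.*

*Proof.* Let $E\subset A\triangle A_0$ and $A'=A\triangle E$. Put $w=\gamma_{A'}(u_{A'}-u_A)$. Since $\gamma_{A'}=\gamma_0$ on $E$ and $\gamma_{A'}=\gamma_A$ elsewhere, expanding the squares gives
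$$
J(A')-J(A)=-\int_E\Big[\tfrac12\kappa^2u_A^2+(\gamma_A-\gamma_0)\gamma_0u_A(u_A-u_0)\Big]+\langle\gamma_{A'}u_A-H_0,w\rangle+\tfrac12\|w\|_{L^2}^2.\tag{3.3}
$$
With $d=|A\triangle A_0|$, Condition 1 gives
$$
\|u_A-u_0\|_\infty\le Cd^{7/8},\qquad\|\gamma_{A'}u_A-H_0\|_{L^2}\le Cd^{1/2},\qquad\|w\|_{L^2}\le C|E|.
$$
So (3.3) is at most $(-c+Cd^{1/2})|E|$. Since $d\le CJ(A)$, every sufficiently small $J_*$ is a basin level.

The functions $H_A$ are uniformly bounded, and $\|H_A-H_{A'}\|_{L^1}\le C|A\triangle A'|$ for arbitrary $A,A'$. This gives the Lipschitz bound.

For the last claim, put $E=A(\theta)\triangle A(\theta')$, which is contained in $A(\theta)\triangle A_0$. The region between the graphs of $\theta$ and $\theta'$ has measure $\|\theta-\theta'\|_{L^1}$. Its part inside $\mathbb T\times[\theta_-,\theta_+]$ has measure at most $e^{-2\theta_-}|E|$. The remaining part has measure $B(\theta)-B(\theta')$. Now use (3.1). ∎

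### 3.2. The effect of the penalty

Since $\operatorname{Var}W(\theta)=2J(A(\theta))$, we have $\mathbb Ee^{-U_0(\theta)}=1$. By Markov's inequality, for each deterministic Borel set $\mathcal N$ it is likely that
$$
\int_{\mathcal N}e^{-U}d\Pi\le\int_{\mathcal N}e^{-U_0}d\Pi\le n^2\,\Pi(\mathcal N).\tag{3.4}
$$

**Lemma 3.6.** *On a likely event, $e^{-n^{3/5}}\le Z\le Z_0\le n^2$ and*
$$
\pi(B>0)+\pi_0(B>0)+\|\pi-\pi_0\|_{\rm TV}\le e^{-cn^{7/10}} .
$$

*Proof.* The upper bound on $Z_0$ is (3.4). The Gaussian shift and small ball estimates, as in the proof of [1, Lemma 3.4], give
$$
\Pi(\|\theta-\theta_0\|_\infty\le n^{-1/2})\ge\exp\big(-C\rho-C(n/\rho)^{1/(2\delta-1)}\big)\ge e^{-C\rho}.
$$
By (2.1), we may add the restriction $\|\theta\|_\Theta\le M$ for a large constant $M$. On the resulting set, $U\le C\sqrt{n\log n}$. This proves the lower bound on $Z$.

Suppose that $B(\theta)>0$ and $\|\theta\|_\Theta\le n^{3/8}$. Then $\max|\theta-\theta_0|\ge c$, and $(\theta-\theta_0)'$ vanishes at a maximum point. Hence $|\theta-\theta_0|\ge c/2$ on an arc of length at least $cn^{-3/10}$. Condition 1(c) gives $nJ\ge cn^{7/10}$, whereas (2.4) gives $\sqrt n|W|\le Cn^{13/20}$. Thus $U\ge U_0\ge cn^{7/10}$ for these $\theta$.

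The set $\{\|\theta\|_\Theta>n^{3/8}\}$ is handled by (2.1) and (3.4). Dividing by the normalizing constants bounds both probabilities. The total variation bound follows because $\pi$ and $\pi_0$ agree conditionally on $B=0$. ∎

## 4. A weak Poincaré inequality for inclusions

We use a large constant $K$, which is fixed in Section 4.5. Until then, $c$ and $C$ do not depend on $K$, and $o(1)$ refers to $n\to\infty$ with $K$ fixed.

### 4.1. Blocks and wavelets

Choose an integer $L$ such that, with $h=2\pi/L$,
$$
\Lambda:=(\rho h)^{2\delta+1}\in[K\log n,\,2K\log n],\qquad\text{and put}\quad t=\frac{\Lambda}{nh}=\Lambda^{\delta/(2\delta+1)}h^\delta .
$$
Then
$$
nht=\rho t^2h^{1-2\delta}=\Lambda,\qquad L\le n,\qquad n^{-1}\le t\le n^{-2/3},\qquad th^{-5/4}=o(1).\tag{4.1}
$$
We identify $\theta$ with the function $\phi$ on $\mathbb R/L\mathbb Z$ defined by
$$
\theta(hx)=\theta_0(hx)+t\phi(x).
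$$
Distance on this circle is written $|x-x'|$, and the *blocks* are $I_i=[i,i+1)$ for $0\le i<L$.

Put $m=\tau h\le1$, $Q=(m^2-\partial^2)^\delta$ and $\phi_0=\theta_0(h\,\cdot)/t$. By (4.1) and Condition 2,
$$
\|v\|_{\mathcal H}^2=\Lambda\langle v,Qv\rangle,\qquad n\|\theta-\theta'\|_{L^1}=\Lambda\|\phi-\phi'\|_{L^1},\qquad\|Q^{1/2}\phi_0\|_\infty\le Ch^\delta/t=o(1).\tag{4.2}
$$

The symbol of $Q$ degenerates at frequency zero as $n$ grows. To remove this degeneracy, fix a smooth even $\sigma\ge0$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $S$ be the Fourier multiplier with symbol $(m^2+\omega^2+\sigma(\omega))^{\delta/2}$. Then $Q\le S^2$, with equality at frequencies $|\omega|\ge1$.

Let $(\psi_\lambda)$ be the $L$-periodized orthonormal Meyer basis [18]. It consists of $L$ scaling functions, assigned level $|\lambda|=0$, and $2^jL$ wavelets of each level $|\lambda|=j\ge0$. Their positions are $x_\lambda\in2^{-j}\mathbb Z/L\mathbb Z$. The wavelets have no frequencies in $[-1,1]$. Set $e_\lambda=S^{-1}\psi_\lambda$. Integration by parts in the Fourier integral, followed by periodization, gives
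$$
|e_\lambda^{(k)}(x)|\le C\,2^{|\lambda|(k+1/2-\delta)}\big(1+2^{|\lambda|}|x-x_\lambda|\big)^{-40},\qquad k=0,1,2.\tag{4.3}
$$

We also fix a bump $\chi=\chi_1*\chi_1$, where $\chi_1\ge0$ is smooth and even, has integral one, and is supported in $[-1/4,1/4]$. The kernel $\Gamma=Q\chi$ is even and has nonnegative Fourier coefficients.

Since $\delta>2$, the symbols of $Q^{1/2}$ and $Q$ have respectively two and four derivatives that are locally bounded, uniformly in $m$. Also, $Q^{1/2}e_\lambda=\psi_\lambda$ for wavelets. Consequently,
$$
\|Q^{1/2}e_\lambda\|_{L^1}+\|Q^{1/2}\chi\|_{L^1}\le C,\qquad|\Gamma(x)|\le C(1+|x|)^{-4}.\tag{4.4}
$$

Define the coordinates, elastic forces and roughness of $\phi$ by
$$
y_\lambda=\langle\phi,S\psi_\lambda\rangle,\qquad d_\lambda=\langle\phi,Qe_\lambda\rangle,\qquad r(\phi)=\sup_\lambda2^{|\lambda|/2}\big(|d_\lambda|-2^{|\lambda|/8}\big)_+ .
$$
Thus $\phi=\sum y_\lambda e_\lambda$. For wavelets, $y_\lambda=d_\lambda$. For scaling functions, $|y_\lambda|\le C\|\phi\|_\infty$. Put $p=\lceil2\delta\rceil+2$.

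**Lemma 4.1.** *If $r\ge1$ and $r(\phi)\le r$, then $\phi=\phi_1+\phi_2+\phi_3$, where*
$$
\|\phi_1\|_{C^{5/4}}\le C,\qquad\|\phi_2\|_{C^2}\le Cr,\qquad\|\phi_3^{(p)}\|_\infty\le Cr.
$$
*Moreover, $\|\Gamma*\phi\|_{C^1}\le Cr$.*

*Proof.* Let $\tilde\phi=QS^{-2}\phi=\sum d_\lambda e_\lambda$. Split each $d_\lambda$ into a part bounded by $2^{|\lambda|/8}$ and a part bounded by $r2^{-|\lambda|/2}$. This gives $\tilde\phi=\phi_1+\phi_2$. By (4.3), level $j$ contributes at most $C2^{j(15/8-\delta)}$ to $\|\phi_1\|_{C^{5/4}}$ and at most $Cr2^{j(2-\delta)}$ to $\|\phi_2\|_{C^2}$. Both series converge.

The remainder is $\phi_3=(S^2Q^{-1}-I)\tilde\phi$. The symbol of $\partial^p(S^2Q^{-1}-I)$ is supported in $[-1,1]$. Its derivatives up to order two are bounded uniformly in $m$, because $p\ge2\delta+2$. Its kernel therefore has bounded $L^1$ norm, which proves the bound on $\phi_3^{(p)}$. The last claim follows from $\Gamma*\phi=(S^2\chi)*\tilde\phi$. ∎

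### 4.2. The balance of forces

By Lemma 3.5, the misfit pulls $\phi$ towards zero with a force of at least $c_0$. We show that the elastic force cannot resist this pull everywhere when $\phi$ is large. The operator $Q$ has no maximum principle, so we use a weighted energy estimate.

**Lemma 4.2.** *For each $R\ge1$ there is $T_1$, independent of $L$ and $m$, with the following property. If $r(\phi)\le R$ and $\|\phi\|_\infty>T_1$, then there are a point $x$ and a sign $\epsilon$ such that*
$$
\epsilon\phi\ge1\ \text{ on }[x-1,x+1],\qquad\epsilon\,(\Gamma*\phi)(x)\ge-c_0/4 .
$$

*Proof.* Constants in this proof may depend on $R$. Suppose that no such $x$ and $\epsilon$ exist, and that $M=\|\phi\|_\infty=|\phi(x_*)|\ge1$. We bound $M$.

Let $\operatorname{osc}(x)$ be the oscillation of $\phi$ on $[x-1,x+1]$. Where $|\phi|\ge1+\operatorname{osc}$, our assumption gives $\phi\,(\Gamma*\phi)\le-c_0|\phi|/4$. Since $|\Gamma*\phi|\le C$, we have everywhere
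$$
\phi\,(\Gamma*\phi)\le-\tfrac14c_0|\phi|+C(1+\operatorname{osc}).\tag{4.5}
$$

For $N\ge1$, Lemma 4.1 shows that $\phi$ is within $CN^p$ of a polynomial of degree less than $p$ on $[x-N,x+N]$. Equivalence of norms on these polynomials, together with scaling, gives
$$
\operatorname{osc}(x)\le\frac C{N^2}\int_{x-N}^{x+N}|\phi|+CN^p,\qquad M\le C+C\int_{x_*-1}^{x_*+1}|\phi|.\tag{4.6}
$$
The second inequality uses the case $N=1$.

Put $w=N\sqrt M$ and $\eta(x)=(1+|x-x_*|/w)^{-1}$. Then $\int\eta^2\le2w$ and $|\eta(x)-\eta(x')|\le\eta(x)|x-x'|/w$. Also, $\eta(x)\le2\eta(x')$ when $|x-x'|\le N$. Write $I=\int\eta^2|\phi|$. From (4.5) and (4.6),
$$
\int\eta^2\phi\,(\Gamma*\phi)\le\big(-\tfrac14c_0+C/N\big)I+CN^pw .
$$
On the other hand, the symmetry of $\Gamma$ gives the IMS localization identity
$$
\int\eta^2\phi\,(\Gamma*\phi)=\langle\eta\phi,\Gamma*(\eta\phi)\rangle+\tfrac12\iint\Gamma(x-x')\big(\eta(x)-\eta(x')\big)^2\phi(x)\phi(x')\,dx\,dx' .
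$$
The first term is nonnegative. By (4.4), the second is at least $-CMw^{-2}I=-CN^{-2}I$.

Taking $N$ to be a large constant yields $I\le C\sqrt M$. Then (4.6) gives $M\le C+C\sqrt M$, so $M$ is bounded. ∎

### 4.3. Descent through the noise

Let $\Sigma_i$ be the sector with angles in $hI_i$, and put $X_i(\phi)=X(A(\theta)\cap\Sigma_i)$. Given $C_1\ge1$ and $r\ge1$, let $\mathcal F_i(r)$ be the set of functions on $I_i$ that are bounded by $n^2$ and have the form
$$
f_0+f_1+f_2,\qquad f_0\text{ a polynomial of degree}<p,\quad\|f_1\|_{C^{5/4}}\le C_1,\quad\|f_2\|_{C^2}\le C_1r .
$$
The next lemma is proved in Appendix A.

**Lemma 4.3.** *For each $C_1$ there is $C$ such that, on a likely event,*
$$
\sqrt n\,\|X_i(\phi)-X_i(\phi')\|\le C\Lambda K^{-1/2}\big(r\|\phi-\phi'\|_{L^\infty(I_i)}\big)^{1/10}
$$
*for all $i$, all $r\ge1$, and all $\phi,\phi'\in\mathcal F_i(r)$ with $r\|\phi-\phi'\|_{L^\infty(I_i)}\le C_1$.*

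We work on the set
$$
\Omega=\big\{\|\theta\|_\Theta\le n^{3/4},\ \ \mathcal J(\theta)\le J_*,\ \ |d_\lambda|\le2^{|\lambda|/8}\text{ whenever }2^{|\lambda|}>n^8\big\}.
$$
Under $\Pi$, each wavelet coefficient $d_\lambda$ is Gaussian with mean $o(1)$ and variance $1/\Lambda$. By (2.1) and a union bound, the first or third restriction fails with prior probability at most $e^{-n^{3/2}}$. If the first holds and the second fails, (2.4) gives $U\ge nJ_*-Cn^{4/5}$. Thus (3.4) and Lemma 3.6 show that, on a likely event,
$$
\pi(\Omega^c)\le e^{-0.95J_*n}.\tag{4.7}
$$

For smooth $v$, define the energy change
$$
\Delta(\phi,v)=\Lambda\langle\phi+\phi_0,Qv\rangle+\tfrac12\Lambda\langle v,Qv\rangle+U(\phi+v)-U(\phi).
$$
The Cameron–Martin formula states that, for $F\ge0$,
$$
\int F(\phi+v)\,e^{-\Delta(\phi,v)}\,\pi(d\phi)=\int F\,d\pi.\tag{4.8}
$$

**Lemma 4.4.** *There are $T,c_1>0$, independent of $K$, such that the following holds on a likely event for each sufficiently large $K$. Let*
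$$
\Omega_0=\{\phi:|y_\lambda|\le T2^{|\lambda|/8}\text{ for all }\lambda\}.
$$
*There is a set $\mathcal V$ of at most $n^{10}$ smooth functions, each with $\|v\|_{C^{5/4}}+\langle v,Qv\rangle\le C$, such that every $\phi\in\Omega\setminus\Omega_0$ has some $v\in\mathcal V$ with*
$$
\Delta(\phi,v)\le-c_1\Lambda,\qquad\Delta(\phi,sv)\le\Lambda\quad(0\le s\le1).\tag{4.9}
$$

*Proof.* Let $\phi\in\Omega$, so that $\|\phi\|_\infty\le2n^{7/4}$. Suppose that $r(\phi)\le r$ with $r\ge1$. Consider a smooth $v$ that satisfies, for some $x_0$,
$$
\|v\|_{C^{5/4}}+\|Q^{1/2}v\|_{L^1}\le C,\qquad|v(x)|\le Cr^{-1}(1+|x-x_0|)^{-40}.\tag{4.10}
$$
By Lemma 4.1 and Taylor's formula, $\phi+sv\in\mathcal F_i(r)$ for all $i$ and $s\in[0,1]$, with a fixed $C_1$.

Apply (2.3) to $\phi$ and $\phi+sv$, and multiply by $\sqrt n$. By Lemma 4.3, the first term has absolute value at most
$$
C\Lambda K^{-1/2}\sum_i(1+|i-x_0|)^{-4}\le C\Lambda K^{-1/2}.
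$$
The swept area is at most $C\Lambda/n$. By (2.4) and Condition 1(b), the second term is therefore bounded by $Cn^{1/2+3/10}(\Lambda/n)^{7/8}=o(1)$. Using (4.2) for the term containing $\phi_0$, we obtain
$$
\frac{\Delta(\phi,sv)}\Lambda\le s\langle\phi,Qv\rangle+\frac{s^2}2\langle v,Qv\rangle+\frac n\Lambda\big(\mathcal J(\phi+sv)-\mathcal J(\phi)\big)+CK^{-1/2}+o(1).\tag{4.11}
$$
We distinguish three cases, using a constant $R\ge1$ chosen in the first.

*Case 1: $r:=r(\phi)>R$.* By the definition of $\Omega$, the supremum defining $r$ is attained at some $\lambda$ of level $j$ with $2^j\le n^8$. There,
$$
|d_\lambda|=2^{j/8}+r2^{-j/2}\ge(2^{j/8})^{4/5}(r2^{-j/2})^{1/5}=r^{1/5}.
$$
Choose a dyadic number $z$ with $1\le z|d_\lambda|<2$, and put $v=-\operatorname{sign}(d_\lambda)\,ze_\lambda$. Then $z\le2R^{-1/5}$ and $z\le2^{1+j/2}/r$. Thus (4.3) and (4.4) give (4.10).

We have $\langle\phi,Qv\rangle\le-1$, $\langle v,Qv\rangle\le z^2$ and $\|v\|_{L^1}\le Cz$. The Lipschitz bound in Lemma 3.5 and (4.11) give
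$$
\Delta(\phi,sv)/\Lambda\le-s+CR^{-1/5}+CK^{-1/2}+o(1).
$$
Fix $R$ so that $CR^{-1/5}\le1/4$. Since $1\le|d_\lambda|\le n^{8\delta+3}$, only $O(Ln^8\log n)$ moves arise in this case.

*Case 2: $r(\phi)\le R$ and $\|\phi\|_\infty>T_1$.* Take $x$ and $\epsilon$ from Lemma 4.2, and round $x$ to a nearest point $x_0\in n^{-1}\mathbb Z$. By the $C^1$ bound in Lemma 4.1, $\epsilon(\Gamma*\phi)(x_0)\ge-c_0/2$.

Fix a constant $z>0$ such that $z\|\chi\|_{C^2}\le1/R$ and $z\langle\chi,Q\chi\rangle\le c_0/2$ for all $m\le1$. The move $v=-\epsilon z\chi(\cdot-x_0)$ satisfies (4.10) with $r=R$. Moreover, $\phi+sv$ lies between $0$ and $\phi$. Lemma 3.5 and (4.11) give
$$
\Delta(\phi,sv)/\Lambda\le szc_0\big(\tfrac12+\tfrac14-1\big)+CK^{-1/2}+o(1).
$$
There are $2Ln$ moves of this kind.

*Case 3: $r(\phi)\le R$ and $\|\phi\|_\infty\le T_1$.* Then $\phi\in\Omega_0$ with $T=\max(1+R,CT_1)$.

Take $c_1=\min(1/2,zc_0/8)$. For large $K$, (4.9) holds in the first two cases. ∎

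### 4.4. Exchange of arcs near the truth

Write $|\nabla F|=\sup\{|\partial_vF|:\|v\|_{\mathcal H}\le1\}$. We consider bounded measurable functions $F$ that are smooth along $\mathcal H$.

**Lemma 4.5.** *Let $\bar F$ be the mean of $F$ under $\pi(\cdot\mid\Omega_0)$. On a likely event, for all such $F$,*
$$
\int_{\Omega_0}(F-\bar F)^2d\pi\le Le^{C\Lambda}\int_{\Omega_0}|\nabla F|^2d\pi .
$$

*Proof.* **Step 1: the potential is a sum over blocks.** On $\Omega_0$, (4.3) gives $\|\phi\|_{C^{5/4}}\le C$. Hence $\|\theta\|_\Theta\le C$, $B(\theta)=0$ and $|A(\theta)\triangle A_0|\le Ct$. Define
$$
\mathsf U_i(\phi)=\frac{n\kappa^2}2\int_{(A(\theta)\triangle A_0)\cap\Sigma_i}u_0^2-\kappa\sqrt n\,\langle X_i(\phi)-X_i(0),u_0\rangle .
$$
We have $H_A-H_0=\kappa(\mathbf 1_A-\mathbf 1_{A_0})u_0+\gamma_A(u_A-u_0)$. Condition 1, (2.3), (2.4) and $t\le n^{-2/3}$ therefore give
$$
\Big|U-\sum_i\mathsf U_i\Big|\le Cnt^{15/8}+C\sqrt{n\log n}\;t^{7/8}=o(1).
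$$
By Lemma 4.3 with $r=1$, for $\phi,\phi'\in\Omega_0$,
$$
|\mathsf U_i(\phi)-\mathsf U_i(\phi')|\le C\Lambda\|\phi-\phi'\|_{L^\infty(I_i)}^{1/10}.\tag{4.12}
$$

**Step 2: a product reference measure.** The operator $QS^{-2}$ is self-adjoint and fixes every wavelet. Under $\Pi$, the wavelet coordinates are thus independent Gaussians of variance $1/\Lambda$, independent of the $L$ scaling coordinates. The scaling coordinates have precision matrix $\Lambda M$, where, as in (4.4),
$$
M_{\lambda\lambda'}=\langle e_\lambda,Qe_{\lambda'}\rangle,\qquad|M_{\lambda\lambda'}|\le C(1+|x_\lambda-x_{\lambda'}|)^{-4}.
$$

The set $\Omega_0$ is a product of intervals. Define a product measure $\nu$ on it by conditioning each wavelet coordinate on its interval and making each scaling coordinate uniform on $[-T,T]$. Every factor has Poincaré constant at most $C$.

Up to a factor bounded above and below, $\pi(\cdot\mid\Omega_0)$ equals $\varrho\nu$. Here $\varrho$ is the probability density proportional to $e^{-V}$, with
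$$
V=\sum_i\mathsf U_i+\frac\Lambda2\sum M_{\lambda\lambda'}y_\lambda y_{\lambda'}+\Lambda\sum\langle\phi_0,Qe_\lambda\rangle y_\lambda ,
$$
and the last two sums run over scaling functions. It suffices to prove the inequality for $\varrho\nu$.

**Step 3: two estimates on $V$.** Group the coordinates according to the block that contains $x_\lambda$. By (4.3), changing block $i$ changes $\phi(x)$ by at most $C(1+|x-i|)^{-40}$. Together with (4.12), (4.2) and the bound on $M$, this gives
$$
|V(y)-V(y')|\le C\Lambda\qquad\text{if }y\text{ and }y'\text{ differ in one block}.\tag{4.13}
$$

For arbitrary $y,y'\in\Omega_0$, let $(y^l,y'^l)$ be obtained by exchanging their blocks $0,\dots,l-1$. Consider a block at distance $d$ from the cuts $\{0,l\}$. On it, the two new functions are within $C(1+d)^{-39}$ of the two old ones, in one order or the other. The resulting errors in (4.12) are summable over blocks.

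The linear terms in $V(y)+V(y')$ do not change under the exchange. The quadratic terms change only for pairs on opposite sides of the cuts, and $\sum|M_{\lambda\lambda'}|$ over these pairs is bounded. Hence
$$
|V(y^l)+V(y'^l)-V(y)-V(y')|\le C\Lambda.\tag{4.14}
$$

**Step 4: the exchange.** Telescoping gives
$$
(F(y)-F(y'))^2\le L\sum_{l=0}^{L-1}(F(y^l)-F(y^{l+1}))^2.
$$
The map $(y,y')\mapsto(y^l,y'^l)$ preserves $\nu\otimes\nu$. Let $y[l,y']$ denote $y$ with block $l$ replaced by that of $y'$. By (4.14),
$$
\operatorname{Var}_{\varrho\nu}F\le Le^{C\Lambda}\sum_l\iint\big(F(y)-F(y[l,y'])\big)^2\varrho(y)\varrho(y')\,\nu(dy)\,\nu(dy').
$$
By (4.13), the marginal density of block $l$ is at most $e^{C\Lambda}$. For the same reason, $\varrho(y)$ is within a factor $e^{C\Lambda}$ of its average over block $l$. The Poincaré inequality for the product measure on that block now yields
$$
\operatorname{Var}_{\varrho\nu}F\le Le^{C\Lambda}\int\sum_\lambda(\partial_{e_\lambda}F)^2\varrho\,d\nu .
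$$
Finally, $Q\le S^2$ gives $\|\sum z_\lambda e_\lambda\|_{\mathcal H}^2\le\Lambda\sum z_\lambda^2$. Hence $\sum_\lambda(\partial_{e_\lambda}F)^2\le\Lambda|\nabla F|^2$. ∎

### 4.5. Proof of Proposition 3.2

Fix $K$ so large that Lemma 4.4 holds and $c_1K\ge11$. From now on, constants may depend on $K$, so factors $e^{C\Lambda}$ are polynomial in $n$.

Put $\Omega_1=\{\|\theta\|_\Theta\le2n^{3/4}\}$. By (4.1), this set contains $\Omega_0$ and all the segments $\phi+sv$ in Lemma 4.4.

Let $F$ satisfy $\bar F=0$. Partition $\Omega\setminus\Omega_0$ into measurable sets $\Omega^v$, $v\in\mathcal V$, on which (4.9) holds. We have
$$
F(\phi)^2\le2F(\phi+v)^2+C\Lambda\int_0^1|\nabla F(\phi+sv)|^2ds .
$$
Integrating and using (4.8) and (4.9) gives
$$
\int_{\Omega^v}F^2d\pi\le2e^{-c_1\Lambda}\int F^2d\pi+C\Lambda e^\Lambda\int_{\Omega_1}|\nabla F|^2d\pi .
$$
Sum over $v$, and add Lemma 4.5 and the integral over $\Omega^c$. Since $2|\mathcal V|e^{-c_1\Lambda}\le2/n$, the term $\int F^2d\pi$ can be absorbed on the left. For general $F$, subtracting $\bar F$ gives
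$$
\operatorname{Var}_\pi F\le n^C\int_{\Omega_1}|\nabla F|^2d\pi+C\pi(\Omega^c)\|F\|_\infty^2.\tag{4.15}
$$

It remains to pass from gradients to pCN. Given $f$, put $F=P_bf$ and $G(\theta)=\mathbb E_\zeta(f(\theta')-f(\theta))^2$, with $\theta'$ as in (2.6). By the Cameron–Martin formula, $F$ is smooth along $\mathcal H$, and
$$
\partial_vF(\theta)=\frac{\sqrt{1-b^2}}b\,\mathbb E_\zeta\big[(f(\theta')-f(\theta))\langle v,\zeta\rangle_{\mathcal H}\big].
$$
Thus $|\nabla F|^2\le b^{-2}G$. Also, $(f-F)^2\le G$.

If $\theta\in\Omega_1$ and $\|\zeta\|_\Theta\le n$, then $\|\theta'-\theta\|_\Theta\le2n^{-9}$. By Lemma 3.5 and (2.5), $|U(\theta')-U(\theta)|\le1$. The proposal is then accepted with probability at least $1/e$. Using (2.1) for the remaining $\zeta$, we obtain
$$
\int_{\Omega_1}G\,d\pi\le2e\,\mathcal E(f)+4e^{-n^2}\|f\|_\infty^2 .
$$
Since $\operatorname{Var}_\pi f\le2\operatorname{Var}_\pi F+2\int(f-F)^2d\pi$, the proposition follows from (4.15) and (4.7). ∎

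## 5. Quantitative photoacoustic tomography

In the diffusion model of QPAT, the light fluence $u_A$ solves
$$
-\nabla\cdot\mu\nabla u_A+\gamma_Au_A=0\ \text{ in }D,\qquad u_A=g\ \text{ on }\partial D,
$$
and $H_A=\gamma_Au_A$ is the absorbed energy. Let $\mathcal R$ be the inverse of $-\nabla\cdot\mu\nabla$ with zero boundary values. We measure the optical thickness of the medium by
$$
\varpi=(\kappa_0+\kappa)\|\mathcal R1\|_\infty .
$$

**Theorem 5.1.** *Let $\mu\in C^\infty(\overline D)$ and $g\in C^\infty(\partial D)$ be known and positive, and suppose Condition 2 holds.*

*(i) Condition 1 holds for all $\kappa_0,\kappa>0$, so Theorems 3.1 and 3.4 apply. The estimator of Corollary 3.3 uses polynomially many likelihood evaluations and satisfies*
$$
\|\hat\gamma-\gamma_0\|_{L^2}=O_P\big(n^{-\delta/(2\delta+2)}\big).
$$

*(ii) If $\varpi\le\frac1{10}(\min g/\max g)^2$, every $J_*>0$ is a basin level. In particular, Theorem 3.1(i) holds for the penalized chain started from a prior draw.*

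*Proof.* (i) The maximum principle gives $0<\min u_D\le u_A\le\max g$, where $u_D$ corresponds to $A=D$. Elliptic regularity bounds $u_A$ in $H^2$. This proves (a).

Put $E=A\triangle A'$. Subtracting the two equations and using the comparison principle gives
$$
|u_{A'}-u_A|\le\kappa\,(\max g)\,\mathcal R\mathbf 1_E,\qquad u_{A'}-u_A=\mathcal R(H_A-H_{A'}).\tag{5.1}
$$
The operator $\mathcal R$ maps $L^2$ into $H^2\subset L^\infty$. By duality, it maps $L^1$ into $L^2$. This proves the first bound in (b), and hence $\|H_A-H_{A'}\|_{L^{8/7}}\le C|E|^{7/8}$.

The second bound in (b) follows from $\mathcal R:L^{8/7}\to W^{2,8/7}$ [19, Chapter 9] and the embedding $W^{2,8/7}(D)\subset H^{5/4}(D)$.

Part (c) is the stability estimate of [1, Lemma 5.2]. It follows from (a), (5.1) and the identity
$$
\kappa(\mathbf 1_A-\mathbf 1_{A'})u_A=H_A-H_{A'}-\gamma_{A'}(u_A-u_{A'}).
$$

For this forward map and prior, and for $\theta_0\in H^\delta$, [1, Theorem 4.2] states that $\|E[\gamma\mid Y]-\gamma_0\|_{L^2}=O_P(n^{-\delta/(2\delta+2)})$. The computational error in Corollary 3.3 is $O_P(n^{-1/2})$, which is smaller.

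(ii) Every term in (3.3) is quadratic in $g$, so we may assume $\max g=1$. Put $g_-=\min g$ and $\bar\kappa=\kappa_0+\kappa$. The maximum principle and (5.1) give
$$
g_--\varpi\le u_A\le1,\qquad\bar\kappa\|u_A-u_0\|_\infty\le\kappa\varpi,\qquad\|\gamma_{A'}u_A-H_0\|_\infty\le\kappa(1+\varpi).
$$
Since $\int\mathcal R\mathbf 1_E=\int_E\mathcal R1$, the function $w$ in (3.3) satisfies $\|w\|_\infty\le\kappa\varpi$ and $\|w\|_{L^1}\le\kappa\varpi|E|$. Therefore
$$
J(A')-J(A)\le-\kappa^2|E|\Big[\tfrac12(g_--\varpi)^2-\varpi-\varpi(1+\varpi)-\tfrac12\varpi^2\Big].
$$
The bracket is at least $g_-^2/2-4\varpi\ge g_-^2/10$, for every $A$. For the last claim, take $\theta_*=0$ and $J_*>3\mathcal J(0)$. ∎

## 6. Conclusions

Under Conditions 1 and 2, the star-shaped posterior of [1] can be sampled with polynomially many likelihood evaluations by a gradient-free chain. This holds although the likelihood is rough and the chain has no spectral gap. The role usually played by local log-concavity is taken by the monotonicity (3.1) and by the fact that the boundary is one-dimensional.

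The exponent $C$ is not explicit, and the step size in our proof is much smaller than those used in practice. We have not analysed the cost of discretizing the PDE. Without the penalty, we prove mixing only from a warm start. Several inclusions and level set priors are not covered. In three dimensions, a cut through the boundary surface meets polynomially many blocks, so the exchange argument would need a replacement.

## Appendix A. Bounds on the noise

Let $(X_f)_{f\in\mathcal F}$ be a centred Gaussian family in a Hilbert space. Suppose that $\mathbb E\|X_f-X_{f'}\|^2\le\varsigma^2d(f,f')$ for a metric $d$. The norms of the increments are sub-Gaussian, so Dudley's chaining argument applies to them as it does to real processes. We combine it with Borell's inequality; see [20, Sections 2.3 and 2.5]. For $a>0$ and $s\ge1$, with probability at least $1-e^{-s}$,
$$
\sup_{d(f,f')\le a}\|X_f-X_{f'}\|\le C\varsigma\Big(\int_0^a\sqrt{\frac{\log2N(\mathcal F,d,\varepsilon)}\varepsilon}\,d\varepsilon+\sqrt{as}\Big).\tag{A.1}
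$$
Here $N$ is the covering number. Convergence of the integral also gives a uniformly continuous version. On $\mathbb T$ or a unit interval, a ball of radius $M$ in $C^\beta$ has supremum norm entropy at most $C(M/\varepsilon)^{1/\beta}$ [20, Section 4.3.7].

*Proof of Lemma 2.1.* By (2.2), we may use $d=\min(1,\|\theta-\theta'\|_\infty)$ and $\varsigma=C$. On a ball of radius $M\ge1$ in $C^{5/4}$, the integral in (A.1) is at most $CM^{2/5}a^{1/10}$ for $a\le1$. This gives a continuous version of $X(A(\theta))$, and (2.3) then gives one of $W$.

For (2.4), take $a=1$ and $s=\log(n^3M)$, and sum the failure probabilities over dyadic $M$. Add the likely bounds $\|X(D)\|,\|X(A_0)\|,\|X(A(0))\|\le C\sqrt{\log n}$.

For (2.5), take $M=3n^{3/4}$, $a=2n^{-9}$ and $s=3\log n$. The first term of (2.3) is then at most $Cn^{-3/5}$. The second is at most $Cn^{3/10-63/8}$. ∎

*Proof of Lemma 4.3.* The processes $X_i$ have continuous versions by the same argument. By (2.2) and (4.1), we may apply (A.1) to $\sqrt nX_i$, with the supremum metric on $I_i$ and $\varsigma^2=C\Lambda$. Covering the three summands in $\mathcal F_i(r)$ separately gives
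$$
\log N(\mathcal F_i(r),\|\cdot\|_\infty,\varepsilon)\le C\big(\log n+\varepsilon^{-4/5}+(r/\varepsilon)^{1/2}\big).
$$
For dyadic $r\ge1$ and dyadic $a\le4C_1/r$, take $s=\log(n^4r/a)$. The right-hand side of (A.1) is at most
$$
C\sqrt\Lambda\Big(a^{1/10}+(ra)^{1/4}+\sqrt{a\log(n^4r/a)}\Big)\le C\sqrt{\Lambda\log n}\,(ra)^{1/10}.
$$
The failure probabilities sum over $i,r,a$ to at most $CLn^{-4}$. Round general $r$ and $a$ up to dyadic values, and use $\log n\le\Lambda/K$. ∎

## Appendix B. Proof of Theorem 3.4

Here $n$ and $b$ are fixed, and constants may depend on them. We treat the penalized chain. The proof for the plain chain is identical. We construct curves that fit the noise so well that nearly every proposal is rejected.

Fix a constant function $\bar\theta\in(\theta_-,\theta_+)$. Divide $\mathbb T$ into $k$ equal arcs. Let $\chi^i$ be a copy of $\chi$, translated and horizontally dilated to be supported in arc $i$. Put $a=k^{-3/4}$ and
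$$
E_i=A(\bar\theta+a\chi^i)\setminus A(\bar\theta),\qquad g_i=\xi(\mathbf 1_{E_i}u_{A(\bar\theta)}),\qquad w_k=a\sum_i\mathbf 1\{g_i>0\}\chi^i .
$$
For large $k$, the $g_i$ are independent centred Gaussians with variances comparable to $a/k$.

For deterministic $\theta\in\Theta$ and $\alpha\in[0,1]$, let $E_i'=A(\theta+\alpha a\chi^i)\setminus A(\theta)$. We claim that
$$
U(\theta+\alpha w_k)=U(\theta)-\kappa\sqrt n\sum_i\mathbf 1\{g_i>0\}\,\xi(\mathbf 1_{E_i'}u_{A(\theta)})+o_P(1).\tag{B.1}
$$
Indeed, $\mathcal J$ changes by $O(a)$. The second term of (2.3) is bounded by
$$
Ca^{7/8}\Big(\|X(D)\|+\|X(A(\theta))\|+\sum_i\|X(E_i')\|\Big),
$$
whose mean is $O(a^{7/8}\sqrt{ak})=o(1)$.

First take $\theta=\bar\theta$ and $\alpha=1$. The sum in (B.1) is $\sum_i(g_i)_+$. Its mean is comparable to $\sqrt{ak}=k^{1/8}$, and its variance is $O(a)$. Thus $\theta_k=\bar\theta+w_k$ satisfies $U(\theta_k)\le-ck^{1/8}$ with probability tending to one.

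The proposal from $\theta_k$ is $\theta+\alpha w_k$, where $\alpha=\sqrt{1-b^2}$ and $\theta=\alpha\bar\theta+b\zeta$. For almost every $\zeta$, the set $\{\vartheta:\theta(\vartheta)=\bar\theta\}$ has measure zero. Fix such a $\zeta$. By uniform continuity, $E_i'$ meets $E_i$ for only $o(k)$ indices.

The summands in (B.1) are independent, because they depend on disjoint sectors. Their second moments are $O(a/k)$, and they are centred whenever $E_i'\cap E_i=\emptyset$. Their sum therefore has mean $o(k^{1/8})$ and variance $O(a)$. It follows that $U(\theta+\alpha w_k)-U(\theta_k)\to\infty$ in probability.

Let $\operatorname{acc}(\theta)$ be the probability of accepting a proposal from $\theta$. Dominated convergence gives $\mathbb E\operatorname{acc}(\theta_k)\to0$, so $\inf_\Theta\operatorname{acc}=0$ almost surely. The function $\operatorname{acc}$ is continuous on $\Theta$, and $\pi$ is nonatomic with full support. For each $\varepsilon>0$, there is thus a set $\mathcal N$ with $0<\pi(\mathcal N)\le1/2$ on which $\operatorname{acc}<\varepsilon$. Then
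$$
\mathcal E(\mathbf 1_{\mathcal N})\le\varepsilon\pi(\mathcal N)\le2\varepsilon\operatorname{Var}_\pi\mathbf 1_{\mathcal N},
$$
and the spectral gap is zero. ∎
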